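# A Constant Factor More Seeds Replaces Adaptivity in Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization in the independent cascade model with full-adoption feedback. We ask how many seeds, chosen in advance, are needed to reach a $1-\varepsilon$ fraction of the spread of an adaptive policy that uses $k$ seeds. We show that $O(k/\varepsilon^{8})$ seeds suffice on every directed graph, and that the ordinary greedy algorithm finds them. A random seed set of this expected size even gives the guarantee for every vertex simultaneously. The main tool is a maximal inequality that limits what can be gained by choosing seeds after observing a cascade. Finally, we show that $\Omega(k/\varepsilon^{2})$ seeds can be necessary. The required budget factor is therefore polynomial in $1/\varepsilon$ and independent of the network.

## 1 Introduction

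In influence maximization [10], a player activates a few seed vertices in a network, and activation spreads along random edges. The goal is to activate many vertices in expectation. In the adaptive version [8], the player watches the cascade of each seed before choosing the next. This is called full-adoption feedback.

Waiting for cascades is slow, so it is important to know what the feedback is worth. The usual measure is the *adaptivity gap*, the ratio of the best adaptive spread to the best non-adaptive spread at equal budgets. Chen and Peng [3] bounded it on arborescences and bipartite graphs and left general graphs open. D'Angelo, Poddar and Vinci [5] proved the bound $\lceil n^{1/3}\rceil$ for graphs with $n$ vertices.

This paper answers a stronger question: *can a constant factor more seeds recover almost all of the adaptive spread?* Even a constant adaptivity gap would guarantee only a fixed fraction. Repetition does not obviously improve that fraction, because a second non-adaptive set cannot see which vertices the first one missed.

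We prove that the answer is yes on every graph. The key observation is that the state of an edge can affect the player's later choices only if a cascade reaches that edge. If we resolve edges backwards from a target vertex, the advantage gained from each edge is bounded by a product of two such reaching probabilities. A term of this order can be absorbed by the curvature of a bounded potential. The total advantage thus does not grow with the size or depth of the graph.

We also prove a quadratic lower bound on the budget factor. Our exponents, 2 and 8, do not match. The main text states the results and explains the techniques, and the supplementary material contains complete proofs.

**Related Work.** Golovin and Krause [8] showed that the problem is adaptive submodular under full-adoption feedback. Chen and Peng [3] proved a lower bound of $e/(e-1)$ on the adaptivity gap. Peng and Chen [11] bounded the gap by 4 under the weaker myopic feedback. Chen et al. [4] compared the adaptive and non-adaptive greedy algorithms. Most recently, de Azevedo and Hennebelle [6] studied the full-adoption gap; our proofs do not use their results. Vaswani and Lakshmanan [12] studied how many seeds adaptivity saves in reaching a target spread.

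Esfandiari, Karbasi and Mirrokni [7] used batches to reduce the number of rounds in adaptive submodular maximization, and our analysis uses a related batch process. Asadpour and Nazerzadeh [1] treated independent feedback, and we use their Poisson rounding. Wang and Chen [13] changed edge probabilities from the target backwards, weighting each change by the probability that the edge is reached. Our inductions use the same order and weights. We also need a correlation inequality of van den Berg, Häggström and Kahn [2].

## 2 General Framework

An instance is a finite directed graph $G=(V,E)$ with edge probabilities $p_e\in[0,1]$. The *live-edge graph* $L$ contains each edge $e$ independently with probability $p_e$. Seeding a set $S$ activates the set $R(S)$ of vertices reachable from $S$ in $L$.

A *policy* $\pi$ proceeds in rounds. In each round it seeds a set of inactive vertices and then observes the states of all edges leaving active vertices. It may use private randomness. An *$r$-round policy* uses at most $r$ rounds. Let $x_v$ be the probability that $\pi$ seeds $v$, so that $k=\sum_v x_v$ is its expected number of seeds.

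For a target vertex $t$, let $\sigma^t(S)$ and $\sigma^t(\pi)$ be the probabilities that $t$ is activated. The *spread* is $I=\sum_t\sigma^t$. The non-adaptive marginal gain of a set $T$ is

$$\Delta^t_S(T)=\sigma^t(S\cup T)-\sigma^t(S).$$

We drop the superscript when $t$ is fixed.

Write $L-A$ for $L$ with the vertex set $A$ deleted. Let $\sigma_A(T)$ be the probability that $T\setminus A$ reaches $t$ in $L-A$, with $\sigma_A(T)=0$ if $t\in A$. This is the gain of $T$ when $A$ is already active. In particular,

$$\Delta_S(T)=\mathbb E\,\sigma_{R(S)}(T). \tag{1}$$

**Definition 1 (Budget gap).** $\Gamma(\varepsilon)$ is the infimum of all $\theta$ with the following property. For every instance and every policy $\pi$ with expected seed count $k$, some set $S$ with $|S|\le\lceil\theta k\rceil$ satisfies $I(S)\ge(1-\varepsilon)I(\pi)$.

### 2.1 Example: The Star

Take a center with $N$ out-edges, each of probability $1-\delta$. A policy can seed the center and then the leaves it missed. This activates everything with $1+\delta N$ seeds in expectation. A fixed set needs all $N+1$ vertices to do the same. Hence $\Gamma(0)=\infty$, and some slack is necessary.

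## 3 Marginal Bound Condition

Greedy and rounding arguments rely on a set with small marginal gains being nearly optimal. We need this property with an adaptive benchmark.

**Condition 1 ($(a,b)$-marginal bound).** For every target, every set $S$ and every policy $\pi$,

$$\sigma(\pi)\le a\,\sigma(S)+b\sum_v x_v\Delta_S(v).$$

The difficulty is visible in (1). A vertex can have a tiny average gain while being valuable after a few outcomes of the cascade, and a policy can seed it after exactly those outcomes. In the star, $a=1$ forces $b\ge1/\delta$.

The two constants play different roles. A larger budget reduces the marginal gains and so compensates for $b$. No budget compensates for $a$. We therefore need $a$ close to one.

**Theorem 1.** There is an absolute constant $C_0$ such that every instance satisfies the $(1+\varepsilon,\;C_0\varepsilon^{-8})$-marginal bound for every $\varepsilon\in(0,1]$.

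## 4 Greedy Algorithm and Its Guarantee against Adaptive Policies

We use the greedy algorithm of [10], with exact marginal gains.

> **Algorithm 1 (Non-adaptive greedy with budget $K$).**
> 1. Set $S\leftarrow\varnothing$.
> 2. Repeat $K$ times: add to $S$ a vertex $v$ maximizing $I(S\cup\{v\})$.
> 3. Return $S$.

**Theorem 2.** There is an absolute constant $C$ such that the following holds for every instance, every policy $\pi$, every $\varepsilon\in(0,1)$ and $\theta=C\varepsilon^{-8}$.

1. Algorithm 1 with $K=\lceil\theta k\rceil$ returns a set $S$ with $I(S)\ge(1-\varepsilon)I(\pi)$. Hence $\Gamma(\varepsilon)\le C\varepsilon^{-8}$.
2. Let $S_\theta$ contain each vertex $v$ independently with probability $1-e^{-\theta x_v}$. Then $\mathbb E\,\sigma^t(S_\theta)\ge(1-\varepsilon)\sigma^t(\pi)$ for every $t\in V$.

We have not optimized the constants, and they are large.

### 4.1 Novel Ideas in the Analysis

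The central step concerns a single observation. Seed $S$, observe $A=R(S)$, and then choose any set $T$. The next lemma compares the gain of $T$ at the observed $A$ with its average gain.

**Lemma 1 (Maximal inequality).** For every set $S$, with $A=R(S)$,

$$\mathbb E\left[\max_{T:\,\Delta_S(T)>0}\frac{\sigma_A(T)^{9/8}}{\Delta_S(T)^{1/8}}\right]\le\sqrt{1-\sigma(S)},$$

where an empty maximum is zero.

The maximum ranges over exponentially many sets, yet the bound does not depend on the graph. To prove it, we resolve one edge next to the vertices that surely reach $t$. Suppose $S$ reaches this edge with probability $b$, given that it misses $t$. Resolving the edge changes the relevant denominators by a relative amount of order $b$. The change matters only when the edge is reached, which contributes a second factor $b$. The concavity of the square root pays for the product.

The right side of Lemma 1 does not shrink when $t$ is unlikely to be activated. We correct the scale by applying the lemma to many independent copies of the graph.

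**Lemma 2 (Two rounds).** Let $A=R(S)$, and let $T(A)$ be any set chosen as a function of $A$. Put $g=\mathbb E\,\sigma_A(T(A))$ and $c=\mathbb E\,\Delta_S(T(A))$. Then

$$g^9\le2^{17}\,(\sigma(S)+g)^8\,c.$$

When the marginal gains after $S$ are small, the second round therefore gains little. For all later rounds together, a constant-factor comparison with the second round is enough. We first prove a bound that loses a logarithm in the number of rounds.

**Lemma 3 ($r$ rounds).** For $r\ge7$, $0<\delta\le1/2$, every set $S$ and every $r$-round policy $\pi$,

$$(1-\delta)\,\sigma(\pi)\le\frac{\ln r}{\delta}\,\sigma(S)+\sum_v x_v\Delta_S(v).$$

We remove the logarithm with an auxiliary process whose phases have geometrically growing lengths. By Lemma 3, a whole phase gains not much more than any single round of the preceding phase. That phase has many rounds, so the phase gains decay quickly.

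**Lemma 4.** Every instance satisfies the $(55,15)$-marginal bound.

Theorem 1 follows by applying Lemma 4 to the graph that remains after the cascade of $S$. The factor 55 then multiplies only the small second-round gain.

### 4.2 Applications to Seed Minimization and Weighted Campaigns

*Seed minimization.* Suppose a policy activates at least $Q$ vertices, surely or in expectation, using $k$ seeds in expectation. By Theorem 2(1), $O(k/\varepsilon^8)$ non-adaptive seeds have spread at least $(1-\varepsilon)Q$.

*Costs and multiple objectives.* For any nonnegative seed costs, the expected cost of $S_\theta$ is at most $\theta$ times that of $\pi$. By Theorem 2(2), $S_\theta$ retains a $1-\varepsilon$ fraction of the expected value under every nonnegative weighting of the vertices. In particular, it retains that fraction within every community.

*Weaker feedback.* Policies with myopic or partial feedback can be simulated with full-adoption feedback, so the same guarantees hold against them.

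### 4.3 Discussions and Comparisons

**Comparison with [3, 5].** These papers bound the ratio of spreads at equal budgets. Their bounds for general graphs use the spread of the *entire active set*, reseeded in a fresh cascade. This gives every failed boundary edge a second chance, and the result can be far larger than $I(S)$. Theorem 1 has $(1+\varepsilon)I(S)$ in that place.

The intermediate Lemma 4 bounds the equal-budget ratio by 70, since all marginal gains after $k$ greedy steps are at most $I(S)/k$. On its own, however, it certifies no more than a $1/55$ fraction at any budget. Lemmas 1 and 2 raise this fraction to $1-\varepsilon$. To our knowledge, $\Gamma(\varepsilon)$ was not previously known to be finite for every $\varepsilon>0$.

**Comparison with [1].** When different items give independent feedback, the Poisson argument reaches a $1-\varepsilon$ fraction with budget factor $O(\log(1/\varepsilon))$. Theorem 3 below shows that cascades require a polynomial factor.

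**Comparison with [7].** That paper covers all adaptive monotone submodular objectives and obtains a $1-1/e-\varepsilon$ fraction with $O(\log n\log k)$ rounds of feedback. Our result is specific to independent cascades and spends more seeds, but it uses no feedback and obtains a $1-\varepsilon$ fraction.

## 5 Lower Bound on the Budget Gap

The lower bound uses binary trees directed toward the root, with edge probability $1/2$. After all leaves of a tree of depth about $h$ are activated, the level above the leaves can still add an $\Omega(1/h)$ fraction of the value. Only an $O(1/h^2)$ fraction of that level remains useful, and only an adaptive policy knows which part.

**Theorem 3.** For every integer $k\ge2$ and every $\varepsilon\in(0,1/8)$, there are an acyclic instance and a two-round policy $\pi$ using at most $k$ seeds such that

$$I(S)<(1-\varepsilon)I(\pi)\qquad\text{whenever}\qquad |S|\le\frac{k-1}{500\,\varepsilon^2}.$$

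Together, Theorems 2 and 3 give $\Omega(\varepsilon^{-2})\le\Gamma(\varepsilon)\le O(\varepsilon^{-8})$.

## 6 Conclusion and Future Work

In the independent cascade model, all but an $\varepsilon$ fraction of the adaptive spread can be obtained without feedback, at a budget factor that depends only on $\varepsilon$. The optimal exponent lies between 2 and 8 and remains open. It would also be interesting to replace the number of active vertices by a general monotone submodular function, since our proofs treat one target at a time.

# Supplementary Materials

## A Basic Facts

Fix the target $t$.

**Fact 1.** Suppose a policy has produced the active set $A$. Given its observations, seeding $T$ newly activates $t$ with probability $\sigma_A(T)$. This quantity is nonincreasing in $A$. It is monotone and submodular in $T$, and so is $\Delta_S(T)$.

*Proof.* No live edge leaves $A$, and no edge with its tail outside $A$ has been observed. Deleting more vertices only removes paths. For fixed $L$, the indicator that $T$ reaches $t$ is a coverage function of $T$. The claim for $\Delta_S$ follows from (1). ∎

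**Fact 2 ([2], directed version).** Let $A=R(S)$ and suppose $\Pr[t\notin A]>0$. Conditionally on $t\notin A$, any two nonincreasing functions of $A$ have nonnegative covariance.

*Proof.* We include the Markov chain argument of [2]. Let $B$ be the set of vertices that reach $t$, and condition on $t\notin A$. Given $A$, the set $B$ is distributed as the set reaching $t$ in a fresh copy of $L-A$. Given $B$, the set $A$ is distributed as the set reachable from $S$ in a fresh copy of $L-B$.

Alternate these two updates, starting from a fixed $A_0$ in the support. The conditional law of $A$ is stationary. From every state, the chain moves with positive probability to the set reachable from $S$ by probability-one edges. It therefore converges to that law.

The iterate $A_n$ is increasing in the edges drawn for the $A$-updates and decreasing in those drawn for the $B$-updates. Harris's inequality [9] says that two functions of independent bits, monotone in the same direction in each bit, have nonnegative covariance. Apply it to $A_n$ and let $n\to\infty$. ∎

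**Resolving an edge.** Lemmas 1 and 3 are proved by induction on the number of edges with $0<p_e<1$. Let $X$ be the set of vertices that reach $t$ through probability-one edges, including $t$. There are two cases.

* *Terminal case.* Every edge from $V\setminus X$ into $X$ has probability zero. Then $X$ is almost surely the set of all vertices that reach $t$.
* *Splitting case.* Some edge $e=(u,z)$ has $u\notin X$, $z\in X$ and $q=p_e\in(0,1)$. Superscripts 0 and 1 refer to the instances with $p_e$ replaced by 0 and 1. The induction hypothesis applies to both, and $\Pr=(1-q)\Pr^0+q\Pr^1$.

## B The Gain from One Observation

### B.1 Proof of Lemma 1

Let $\varphi(y,h)=y^{9/8}h^{-1/8}$ for $y\ge0$ and $h>0$, and let $\varphi(0,0)=0$. As the perspective of a convex function, $\varphi$ is jointly convex. Let $\kappa(A)$ be the maximum in the lemma. It is nonincreasing in $A$ and vanishes when $t\in A$. Put $\mathcal K=\mathbb E\,\kappa(A)$ and $Q=\Pr[t\notin A]$. We prove $\mathcal K\le\sqrt Q$.

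*Terminal case.* If $S$ meets $X$, both sides are 0. Otherwise $A$ avoids $X$, and $\sigma_A(T)=\Delta_S(T)=\mathbf 1[T\cap X\ne\varnothing]$. Both sides are then 1.

*Splitting case.* If $Q^0=0$, both sides vanish. Otherwise put $b=\Pr^0[u\in A\mid t\notin A]$, so that

$$Q^1=(1-b)Q^0,\qquad Q=(1-qb)Q^0.$$

Only sets $A\not\ni t$ with positive $\Pr^0$-probability contribute to $\mathcal K$, $\mathcal K^0$ or $\mathcal K^1$. If $u\notin A$, then $A$ has the same probability in all three instances. If $u\in A$, then $\Pr[A]=(1-q)\Pr^0[A]$ and $\Pr^1[A]=0$.

By (1) and Fact 2, every $T$ satisfies

$$\Delta^1_S(T)=\mathbb E^0\big[\mathbf 1_{u\notin A}\,\sigma^1_A(T)\big]\ge\mathbb E^0\big[\mathbf 1_{u\notin A}\,\sigma^0_A(T)\big]\ge(1-b)\Delta^0_S(T).$$

Both $\sigma_A(T)$ and $\Delta_S(T)$ are affine in $p_e$. Hence

$$\Delta_S(T)\ge(1-qb)\,\Delta^0_S(T). \tag{2}$$

Suppose $u\notin A$. By (1), $\Delta_S^i(T)=0$ implies $\sigma_A^i(T)=0$ for $i=0,1$. Convexity of $\varphi$ thus gives

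$$\kappa(A)\le(1-q)\kappa^0(A)+q\kappa^1(A).$$

Suppose $u\in A$. Then $\sigma_A(T)=\sigma^0_A(T)$, and if this value is positive then $\Delta_S^0(T)>0$. So (2) gives

$$\kappa(A)\le(1-qb)^{-1/8}\kappa^0(A).$$

Summing over $A$,

$$\mathcal K\le(1-q)\mathcal K^0+q\mathcal K^1+(1-q)\big((1-qb)^{-1/8}-1\big)\,\mathbb E^0\big[\kappa^0(A)\mathbf 1_{u\in A}\big].$$

By Fact 2, the last expectation is at most $b\,\mathcal K^0$. Write $m=\sqrt{1-qb}$ and $w=\sqrt{1-b}\le m$. The induction hypothesis yields

$$\frac{\mathcal K}{\sqrt{Q^0}}\le(1-q+qw)+(1-q)\,b\,(m^{-1/4}-1). \tag{3}$$

It remains to bound the right side by $m$. We have $m^2-(1-q+qw)^2=q(1-q)(1-w)^2$, and $1-w=b/(1+w)$. Using $qb=1-m^2$,

$$m-(1-q+qw)\ge\frac{q(1-q)b^2}{2m(1+m)^2}=(1-q)\,b\,\frac{1-m}{2m(1+m)}\ge(1-q)\,b\,\frac{1-m}{4m}.$$

Concavity of the fourth root gives $m^{-1/4}-1\le(1/m-1)/4$. So the right side of (3) is at most $m$, and $\mathcal K\le m\sqrt{Q^0}=\sqrt Q$. ∎

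### B.2 Proof of Lemma 2

By (1), almost surely $\sigma_A(T)=0$ for all $T$ with $\Delta_S(T)=0$. Hölder's inequality and Lemma 1 therefore give, in every instance,

$$g\le\mathbb E\big[\kappa(A)^{8/9}\,\Delta_S(T(A))^{1/9}\big]\le c^{1/9}. \tag{4}$$

Assume $g>0$. Put $F=\sigma(S)$, $Y=F+g\le1$ and $M=\lceil1/(2Y)\rceil$. Take $M$ disjoint copies of the instance, and join each copy of $t$ to a new target by a probability-one edge. Seed every copy of $S$, and then apply the rule $T(\cdot)$ separately in each copy. Let $g^*$ and $c^*$ be the resulting quantities.

By submodularity, $c^*\le Mc$. By independence and $(M-1)Y\le1/2$,

$$g^*=(1-F)^M-(1-Y)^M\ge Mg(1-Y)^{M-1}\ge Mg/2.$$

Now (4) gives $(Mg/2)^9\le Mc$. Hence $g^9\le2^9M^{-8}c\le2^{17}Y^8c$. ∎

## C The Gain from Later Rounds

### C.1 Proof of Lemma 3

The claim is linear in the policy, so assume $\pi$ is deterministic. Regard it as a fixed decision tree defined for all edge states, including those of probability zero.

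A *history* $\alpha$ is a node of this tree at the start of one of the $r$ rounds at which $t$ is inactive. Let $A_\alpha$ be its active set and $T_\alpha$ the set seeded there. The history occurs exactly when the edges with tails in $A_\alpha$ have their recorded states. Call its probability $\nu_\alpha$, and note that $\sum_\alpha\nu_\alpha\le r$.

Let $\mathcal E_\alpha$ be the event that $T_\alpha$ reaches $t$ in $L-A_\alpha$, and put $y_\alpha=\Pr[\mathcal E_\alpha]$. Let $\mathcal S$ be the event $t\in R(S)$. Define

$$\phi(y)=(y+1/r)\ln(1+ry)-y.$$

Then $\phi(0)=0$, $\phi\ge0$ and $\phi''(y)=1/(y+1/r)$. Set

$$F=\Pr[\mathcal S],\qquad Y=\sum_\alpha\nu_\alpha y_\alpha=\sigma(\pi),\qquad J=\sum_\alpha\nu_\alpha\Pr[\mathcal E_\alpha\cap\mathcal S],\qquad \Phi=\sum_\alpha\nu_\alpha\phi(y_\alpha).$$

The probabilities inside $J$ are not conditioned on the history. By Fact 1,

$$Y-J\le\sum_\alpha\nu_\alpha\Delta_S(T_\alpha)\le\sum_v x_v\Delta_S(v). \tag{5}$$

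We claim that for every $\mu>0$,

$$\Psi:=J+\mu\Phi+F^2/\mu\;\le\;(1+1/\mu)F+\mu\,\phi(1)\,Y. \tag{6}$$

This suffices. For $r\ge7$,

$$\phi(1)-\ln r=\ln(1+1/r)+\frac{\ln(1+r)}{r}-1\le-\frac12.$$

Taking $\mu=\delta/\phi(1)$ in (6) thus gives $J\le\delta Y+(\ln r/\delta)F$, and (5) proves the lemma.

To prove (6), note that a history whose active set meets $X$ has probability zero, both in the given instance and after resolving $e$. We ignore such histories.

*Terminal case.* Here $F$ and every $y_\alpha$ lie in $\{0,1\}$. So $J=FY\le F$, $\Phi=\phi(1)Y$ and $F^2=F$, which gives (6).

*Splitting case.* For any quantity $Z$, write $\overline Z=(1-q)Z^0+qZ^1$. Since $\overline F=F$ and $\overline Y=Y$, it is enough to show $\Psi\le\overline\Psi$. Divide the histories into two types.

* *Early:* $u\notin A_\alpha$. Then $\nu_\alpha=\nu_\alpha^0=\nu_\alpha^1$.
* *Late:* $u\in A_\alpha$. Then $e$ is recorded as dead, so $\nu_\alpha=(1-q)\nu^0_\alpha$ and $\nu_\alpha^1=0$. The event $\mathcal E_\alpha$ does not depend on $e$.

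Let $\mathcal D$ be the event that $u\in R(S)$ and $t\notin R(S)$. Put

$$b=F^1-F^0=\Pr\nolimits^0[\mathcal D],\qquad a=\sum_{\text{early}}\nu_\alpha(y^1_\alpha-y^0_\alpha).$$

For an early history, the probability-one path from $z$ to $t$ avoids $A_\alpha$. So $y^1_\alpha-y^0_\alpha$ is the $\Pr^0$-probability that the round activates $u$ but not $t$. Thus $a$ is the $\Pr^0$-probability that some round ends with $u$ active and $t$ inactive. This must happen before $t$ can be activated at a late history, so

$$\sum_{\text{late}}\nu^0_\alpha y^0_\alpha\le a. \tag{7}$$

We now compare the three terms of $\Psi$ with their averages. First,

$$\overline{F^2}-F^2=q(1-q)b^2. \tag{8}$$

Second, late histories contribute nothing to $\overline\Phi-\Phi$. The formula for $\phi''$ and Cauchy–Schwarz give

$$\overline\Phi-\Phi\ge\frac{q(1-q)}2\sum_{\text{early}}\nu_\alpha\frac{(y^1_\alpha-y^0_\alpha)^2}{y^1_\alpha+1/r}\ge q(1-q)\frac{a^2}4, \tag{9}$$

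because $\sum_{\text{early}}\nu_\alpha(y^1_\alpha+1/r)\le Y^1+1\le2$.

Third, early histories contribute nothing to $J-\overline J$, and

$$J-\overline J=q(1-q)\sum_{\text{late}}\nu_\alpha^0\,\Pr\nolimits^0[\mathcal E_\alpha\cap\mathcal D].$$

Condition on $R(S)=U$, where $u\in U$ and $t\notin U$. Every live path to $t$ then avoids $U$, and edges with tails outside $U$ keep their original distribution. The conditional probability of $\mathcal E_\alpha$ is therefore $\sigma^0_{A_\alpha\cup U}(T_\alpha)\le y^0_\alpha$. Hence $\Pr^0[\mathcal E_\alpha\cap\mathcal D]\le y_\alpha^0b$, and (7) gives

$$J-\overline J\le q(1-q)\,ab. \tag{10}$$

Since $ab\le\mu a^2/4+b^2/\mu$, (8)–(10) imply $\Psi\le\overline\Psi$. ∎

### C.2 Threshold Batches

Fix $S$ and put $c_v=\Delta_S(v)$. For an active set $A$ and $\lambda>0$, construct $T_\lambda(A)$ as follows. Start with $T=\varnothing$. While some $v$ satisfies $\sigma_A(T\cup\{v\})-\sigma_A(T)>\lambda c_v$, add the first such $v$ in a fixed order. The resulting set $T$ is disjoint from $A$ and satisfies

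$$\sigma_A(T\cup\{v\})-\sigma_A(T)\le\lambda c_v\quad\text{for all }v, \tag{11}$$

$$\sigma_A(T)\ge\lambda\sum_{v\in T}c_v. \tag{12}$$

### C.3 Proof of Lemma 4

Let $r_0=\lambda_0=1$. For $j\ge1$, set

$$r_j=10^{4j},\qquad\eta_j=0.9\cdot4^{1-j},\qquad\lambda_j=\frac{\lambda_{j-1}}{1-\eta_j}.$$

Since $\sum_{j\ge2}\eta_j=0.3$, every $\lambda_j$ is at most $1/(0.1\cdot0.7)<15$.

Consider the following auxiliary process. Phase 0 is one round that seeds $S$. This set satisfies (11) with $A=\varnothing$ and $\lambda=\lambda_0$. Phase $j\ge1$ has $r_j$ rounds, each seeding $T_{\lambda_j}(A)$ for the current active set $A$. Let $P_j$ be the probability that $t$ is first activated in phase $j$.

**Claim 1.** For $j\ge1$, $\displaystyle P_j\le\frac{4\ln r_j}{\eta_j^2}\cdot\frac{P_{j-1}}{r_{j-1}}$.

*Proof.* Condition on the history at the start of any one round of phase $j-1$. Let $A$ be the active set and $T$ the batch of that round. Let $P$ be the conditional probability that $t$ is first activated in phase $j$. We show

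$$P\le\frac{4\ln r_j}{\eta_j^2}\,\sigma_A(T). \tag{13}$$

This is trivial if $t\in A$. Otherwise, define an $r_j$-round policy $\pi'$ on $G-A$. It privately samples a set $B\supseteq A$ from the conditional law of the active set at the start of phase $j$. It then plays phase $j$ on $G-B$, treating $B$ as active and ignoring all paths through $B$.

This is a valid policy. Every vertex reached by its seeds in $L-B$ is really active, so the required edge states are observed. A seed that is already really active can be skipped.

By Fact 1, the simulated phase has the same law as phase $j$ given our conditioning. So $\pi'$ activates $t$ with probability at least $P$. By (12), its seeding probabilities satisfy $\sum_v x'_vc_v\le P/\lambda_j$. Apply Lemma 3 on $G-A$ to $\pi'$ and $T$, with $\delta=\eta_j/2$. Using (11),

$$\Big(1-\frac{\eta_j}2\Big)P\le\frac{2\ln r_j}{\eta_j}\,\sigma_A(T)+\frac{\lambda_{j-1}}{\lambda_j}P.$$

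This is (13), because $\lambda_{j-1}/\lambda_j=1-\eta_j$. Take expectations and sum over the $r_{j-1}$ rounds of phase $j-1$. ∎

The claim gives $P_1\le45.5\,P_0$. For $j\ge2$, it gives

$$P_j\le45.5\,j\,(0.0016)^{j-1}P_{j-1}\le0.146\,P_{j-1}.$$

Hence $\sum_jP_j\le(1+45.5/0.854)P_0\le55\,\sigma(S)$.

Every nonempty batch activates a new vertex, so some threshold batch is eventually empty. Stop there, with active set $A^*$. By (11), $\sigma_{A^*}(v)\le15c_v$ for every $v$.

Following the concatenation argument of [8], now run $\pi$ from its beginning on the same live-edge graph. Before each of its rounds, the union $A'$ of the two active sets contains $A^*$. By Fact 1, a batch $T$ newly activates $t$ with conditional probability

$$\sigma_{A'}(T)\le\sum_{v\in T}\sigma_{A^*}(v)\le15\sum_{v\in T}c_v.$$

Therefore $\sigma(\pi)\le\sum_jP_j+15\sum_vx_vc_v\le55\,\sigma(S)+15\sum_vx_v\Delta_S(v)$. ∎

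## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Put $F=\sigma(S)$, $c_v=\Delta_S(v)$ and $\lambda=2^{17}(56/\varepsilon)^8$. Let $A=R(S)$, $T=T_\lambda(A)$ and $g=\mathbb E\,\sigma_A(T)$. By submodularity and (12),

$$\mathbb E\,\Delta_S(T)\le\mathbb E\sum_{v\in T}c_v\le g/\lambda.$$

Lemma 2 gives $g^9\le2^{17}(F+g)^8g/\lambda$. Thus $g\le\frac{\varepsilon}{56}(F+g)$. Since $\varepsilon\le1$,

$$55\,g\le\varepsilon F. \tag{14}$$

Condition on the record $\psi$ consisting of $A$ and the states of all edges with tails in $A$. Suppose $t\notin A$. Then $\pi$ induces a policy $\pi^\psi$ on $G-A$, which executes the seeds outside $A$ and simulates the rest. It reads edges with tails in $A$ from $\psi$ and privately samples edges entering $A$.

No live edge leaves $A$, so $\pi^\psi$ activates $t$ with the conditional probability that $\pi$ does. Its seeding probabilities satisfy $\mathbb E\,x_v^\psi\le x_v$, where we set $x^\psi=0$ if $t\in A$.

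Apply Lemma 4 on $G-A$ to $\pi^\psi$ and $T$. By (11),

$$\Pr[\pi\text{ activates }t\mid\psi]\le\mathbf 1_{t\in A}+55\,\sigma_A(T)+15\lambda\sum_vx^\psi_vc_v.$$

Taking expectations and using (14),

$$\sigma(\pi)\le(1+\varepsilon)F+15\lambda\sum_vx_vc_v.$$

This proves the theorem with $C_0=15\cdot2^{17}\cdot56^8$. ∎

### D.2 Proof of Theorem 2

Put $C_1=2^9C_0$ and $C=C_1/8$. We use the following observation. Suppose $Y>0$, $d\in(0,1]$, and

$$Y\le(1+\gamma)(1-d)Y+C_0\gamma^{-8}D\qquad\text{for all }\gamma\in(0,1].$$

Choosing $\gamma=d/2$ gives

$$D\ge d^9Y/C_1. \tag{15}$$

*Part 1.* Assume $I(\pi)>0$, so $k>0$. Let $S_i$ be the greedy set after $i$ steps, and put $d_i=1-I(S_i)/I(\pi)$. The sequence $d_i$ is nonincreasing, and we are done if $d_K\le0$.

Otherwise, sum Theorem 1 over all targets and apply (15):

$$k\big(I(S_{i+1})-I(S_i)\big)\ge\sum_vx_v\big(I(S_i\cup\{v\})-I(S_i)\big)\ge d_i^9\,I(\pi)/C_1.$$

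So $d_i-d_{i+1}\ge d_i^9/(C_1k)$. By convexity,

$$d_{i+1}^{-8}\ge d_i^{-8}+8d_i^{-9}(d_i-d_{i+1})\ge d_i^{-8}+\frac1{Ck}.$$

Hence $d_K^{-8}\ge K/(Ck)\ge\varepsilon^{-8}$.

*Part 2.* Fix $t$ with $\sigma(\pi)>0$, and let $f(\theta)=\mathbb E\,\sigma(S_\theta)$. Each vertex $v$ joins $S_\theta$ at rate $x_v$, so

$$f'(\theta)=\mathbb E\sum_vx_v\Delta_{S_\theta}(v).$$

Put $d(\theta)=1-f(\theta)/\sigma(\pi)$, which is nonincreasing. Average Theorem 1 over $S_\theta$ and apply (15). While $d>0$, we obtain $d'\le-d^9/C_1$, that is, $(d^{-8})'\ge1/C$. Thus $d(C\varepsilon^{-8})\le\varepsilon$. ∎

## E Lower Bound Proof (Theorem 3)

Let $s_0=1$ and

$$s_{j+1}=1-(1-s_j/2)^2=s_j(1-s_j/4).$$

This sequence decreases to zero. Let $h$ be the last index with $s_h>8\varepsilon$, and put $s=s_h$. Since $s_{h+1}\ge3s/4$, we have $8\varepsilon<s\le32\varepsilon/3$.

**One tree.** Take a complete binary tree of height $h+1$, with edges of probability $1/2$ directed toward the root. Call the $2^h$ parents of leaves *candidates*. When all leaves are active, a vertex of height $j$ is activated with probability $s_j$. In particular, the root is activated with probability $s-s^2/4$. If all candidates are active, this probability rises to $s$.

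Call a candidate *open* if, after the cascade from all leaves, its path to the root contains no active vertex. The subtrees hanging off this path are independent, so a candidate is open with probability

$$\rho=\frac14\prod_{j=1}^h\Big(1-\frac{s_j}2\Big)\le\frac14\prod_{j=1}^h\Big(1-\frac{s_j}4\Big)^2=\frac14\Big(\frac{s_{h+1}}{s_1}\Big)^2\le\frac{s^2}2.$$

A candidate newly activates the root exactly when it is open and its path is live. Its marginal gain over the leaves is therefore $2^{-h}\rho$. Also, seeding all open candidates is as good for the root as seeding all candidates.

**The instance.** Take $M$ disjoint trees. Add a source $o$ with probability-one edges to all leaves. Let

$$B=\Big\lceil\frac{M2^hs^2}{k-1}\Big\rceil.$$

For every set of at most $B$ candidates, add a *bundle* vertex with probability-one edges to that set. The graph is acyclic. We first count only active roots, with $M\to\infty$ and all other parameters fixed.

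**The policy.** Seed $o$. By the law of large numbers, with probability $1-o(1)$ there are at most $M2^hs^2$ open candidates. In that case, cover them with at most $k-1$ bundles and seed those bundles. Otherwise stop. The expected number of active roots is $Ms-o(M)$.

**A fixed set.** Let $|S|=K\le(k-1)/(500\varepsilon^2)$. Then $K\le(k-1)/(4s^2)$. Add $o$ to $S$ for free. Beyond $o$, a tree vertex adds at most one root. A bundle adds at most

$$B\,2^{-h}\rho\le1+\frac{Ms^4}{2(k-1)}$$

roots in expectation. By submodularity, the expected number of active roots is at most

$$M\Big(s-\frac{s^2}4\Big)+K+\frac{KMs^4}{2(k-1)}\le M\Big(s-\frac{s^2}8\Big)+K.$$

The ratio to the policy's value is at most $1-s/8+o(1)$. Fix $M$ large enough that this is strictly less than $1-\varepsilon$ for all such $S$.

Finally, give each root $W$ private out-neighbors through probability-one edges. Seeding one of these neighbors is no better than seeding its root, so we may assume $S$ contains none. Each spread is then $W$ times the expected number of active roots, plus a term bounded independently of $W$. For large $W$, we obtain $I(S)<(1-\varepsilon)I(\pi)$. ∎
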